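# Identifiability for the causal Dantzig: a short proof in the basis of structural equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hidden confounding usually prevents the recovery of causal effects from a single distribution. Rothenhäusler, Bühlmann and Meinshausen (2019) determined when additive interventions remove this obstacle. Given an observational environment and non-degenerate interventions, the causal coefficient is identifiable exactly when every covariate is intervened on somewhere, and the population causal Dantzig then returns it. We give a short proof of this theorem by expanding linear forms in the basis of structural equations. Sufficiency comes down to comparing one coefficient, and necessity is one elementary row operation. The proof allows cycles and any finite number of environments, and it does not need positive definite Gram matrices of the observations. The same argument describes the solution set when identifiability fails.

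## 1. Introduction

Data from several environments can reveal causal relations that no single environment determines. Peters et al. (2016) use the invariance of a conditional distribution for this purpose. The *causal Dantzig* of Rothenhäusler, Bühlmann and Meinshausen (2019), henceforth RBM, uses the invariance of inner products between covariates and residuals, which survives hidden confounding.

The central result of RBM is their identifiability theorem (Theorem 2; we use the numbering of the arXiv version). It says when any method can recover the causal coefficient, and that the causal Dantzig does so in all those cases. Its proof works with the solved system, that is, with the inverse of the structural matrix. This creates two tasks, which take up most of the argument:

(i) For sufficiency, a difference of Gram matrices is factorized through a $p\times p$ block of the inverse, and this block must be shown to be nonsingular.

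(ii) For necessity, the model is perturbed along a null vector of that difference, and the perturbed inverse must be shown to propagate every intervention as the old one did.

Neither task arises if the system is left unsolved and its equations are used as a basis.

### 1.1 Setting and notation

Let $\mathcal E$ be a finite set of environments. In environment $e$ we observe the column vector $W^e=(X^e_1,\dots,X^e_p,Y^e)^\top$, which follows a linear structural equation model (SEM)

$$W^e\leftarrow AW^e+\eta^e .$$

The matrix $A$ has zero diagonal, and $\mathrm{Id}-A$ is invertible. Its graph has an edge $j\to k$ when $A_{k,j}\ne0$, and may be cyclic. The components of $\eta^e$ may be dependent. The *causal coefficient* is $\beta^0=(A_{p+1,1},\dots,A_{p+1,p})^\top$.

Points of $\mathbb R^{p+1}$ are written $w=(x,y)$ with $x\in\mathbb R^p$. For a function $f$ of $w$ we put $\mathbb E_e[f]=\mathbb E[f(W^e)]$.

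### 1.2 Relation to other work

The model, the estimator, Theorem 1 and part 2 of Corollary 1 below are due to RBM. The closest later results are the following.

Kania and Wit (2022) treat one observational and one shifted environment. They relate the rank of the Gram difference to that of the shift, and express the difference in risk as a nonnegative quadratic form. Kostin, Gnecco and Yang (2025) work in reduced form and describe the parameters that reproduce the first two moments of the training distributions. Shen et al. (2023) obtain the causal Dantzig as a limit of robust predictors, and Wang et al. (2024) study identification through equal risks without a reference environment. Berarducci et al. (2026) extend the estimator beyond SEMs, with uniqueness under the hypothesis that the Gram difference is nonsingular.

Our two ingredients are not new. Comparing second moments in the coordinates given by $\mathrm{Id}-A$ is the starting point of backShift (Rothenhäusler et al., 2015). Forming equivalent models from linear combinations of structural equations is classical in econometrics (Koopmans, Rubin and Leipnik, 1950; Fisher, 1966). Our contribution is to show that these two devices give the whole theorem directly.

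### 1.3 Overview

Section 2 states the assumptions and one lemma. Section 3 contains the theorem, its consequences, an example and a comparison with earlier arguments. All proofs are in the Appendix. The theorem needs only Sections 5.1 and 5.2.1, and no external result is used.

## 2. Additive interventions and structural forms

### 2.1 Additive interventions

The next two assumptions are the hypotheses of RBM's theorem.

**Assumption 1.** There are square-integrable random vectors $\eta^0$ and $\delta^e$ in $\mathbb R^{p+1}$ such that, for all $e\in\mathcal E$,

$$\eta^e\overset d=\eta^0+\delta^e,\qquad \mathbb E[\eta^0]=0,\qquad \mathrm{Cov}(\eta^0,\delta^e)=0,\qquad \delta^e_{p+1}\equiv0 .$$

Let $S^e=\{k:\delta^e_k\not\equiv0\}$. Then $S=\bigcup_e S^e\subseteq\{1,\dots,p\}$ is the set of covariates that are intervened on somewhere.

**Assumption 2.** Some environment has $\delta^e\equiv0$. For every $e$ with $S^e\neq\emptyset$, the matrix $\mathbb E[\delta^e_{S^e}(\delta^e_{S^e})^\top]$ is positive definite.

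**Definition 1.** A vector is *compatible* if it is the causal coefficient of some SEM that satisfies Assumption 1 and generates the given distributions of $W^e$, $e\in\mathcal E$. We call $\beta^0$ *identifiable* if no other vector is compatible.

### 2.2 Structural forms

Attach to the $k$-th equation the linear form

$$r_k(w)=w_k-\sum_j A_{k,j}w_j,\qquad k=1,\dots,p+1,$$

and let $r=(r_1,\dots,r_{p+1})^\top$. In particular, $r_{p+1}=y-x^\top\beta^0$. The model now reads

$$r(W^e)\overset d=\eta^0+\delta^e. \tag{1}$$

The conditions on $A$ say exactly that

$$r_1,\dots,r_{p+1}\text{ are a basis of the linear forms, and } w_k \text{ has coefficient } 1 \text{ in } r_k. \tag{2}$$

Conversely, any list of forms with property (2) comes from an admissible matrix $A$. The equations that are never intervened on span the space

$$U=\operatorname{span}\{r_k:\ 1\le k\le p+1,\ k\notin S\},$$

which always contains $r_{p+1}$.

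**Lemma 1.** *Let Assumption 1 hold and let $f$ be a linear form.*

*(a) If $f\in U$, then $\mathbb E_e[xf]$ does not depend on $e$.*

*(b) If Assumption 2 holds and $\mathbb E_e[f^2]$ does not depend on $e$, then $f\in U$.*

Both parts come from expanding one product; see Section 5.1.

## 3. Causal Dantzig in the population case

### 3.1 The estimator

Put $m_e(\beta)=\mathbb E_e[x(y-x^\top\beta)]$. We call $\beta$ *invariant* if $m_e(\beta)$ does not depend on $e$. This is the inner-product invariance of RBM.

For $|\mathcal E|\ge2$, the population causal Dantzig minimizes

$$L(\beta)=\max_{e\in\mathcal E}\Big\|m_e(\beta)-\frac1{|\mathcal E|-1}\sum_{e'\ne e}m_{e'}(\beta)\Big\|_\infty .$$

The vector inside the norm is $\mathbb E[\hat{\mathbf Z}^e-\hat{\mathbf G}^e\beta]$ in the notation of RBM. It equals $\frac{|\mathcal E|}{|\mathcal E|-1}\big(m_e(\beta)-\bar m(\beta)\big)$, where $\bar m$ is the average over all environments. Hence

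$$L(\beta)\ge0,\quad\text{with equality if and only if $\beta$ is invariant.} \tag{3}$$

### 3.2 Identifiability of $\beta^0$ and consequences

**Theorem 1** (RBM, Theorem 2). *Let Assumptions 1 and 2 hold.*

1. *The coefficient $\beta^0$ is identifiable if and only if $S=\{1,\dots,p\}$.*
2. *In that case $\beta^0$ is the unique minimizer of $L$.*

The proof is in Section 5.2.1. In the sufficiency part, competing models need only satisfy Assumption 1. In the necessity part, the competing model has the same interventions $\delta^e$ as the true one, so it also satisfies Assumption 2. The theorem therefore holds whether or not Assumption 2 is included in Definition 1.

The argument also tells us what is left when some covariates are never intervened on.

**Corollary 1.** *Let Assumptions 1 and 2 hold, let $|\mathcal E|\ge2$, and put $\mathcal B=\{\beta: y-x^\top\beta\in U\}$.*

1. *The set of minimizers of $L$ and the set of compatible vectors both equal $\mathcal B$. This is an affine space of dimension $p-|S|$.*
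2. *For $\beta\in\mathcal B$, the residual $Y^e-(X^e)^\top\beta$ has the same distribution for all $e\in\mathcal E$. It keeps this distribution in any new environment that satisfies Assumption 1 with the same $A$ and $\eta^0$ and intervenes only on variables in $S$.*
3. *If the graph of $A$ is acyclic, every $\beta\in\mathcal B$ is the causal coefficient of an acyclic SEM that satisfies Assumption 1, with the same interventions and the same observed distributions.*

Part 1 is a version, for full distributions, of the description in Kostin et al. (2025, Proposition 1). Part 2 is Theorem 3 of RBM. Part 3 shows that Theorem 1 remains true when all models are required to be acyclic.

### 3.3 An example

Consider the graph that RBM use for illustration, with environment superscripts suppressed:

$$X_2\leftarrow\eta_2,\qquad Y\leftarrow X_2+\eta_4,\qquad X_1\leftarrow Y+X_2+\eta_1,\qquad X_3\leftarrow X_1+\eta_3 .$$

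Suppose that only $X_2$ and $X_3$ are intervened on. Then $U$ is spanned by $r_1=x_1-x_2-y$ and $r_4=y-x_2$. Replacing $r_4$ by $2r_4+r_1$ gives the equation

$$Y\leftarrow -X_1+3X_2+(2\eta_4+\eta_1).$$

The same random variables satisfy it, and its noise term is free of interventions. So the data cannot distinguish $\beta^0=(0,1,0)^\top$ from $(-1,3,0)^\top$. To make the new model acyclic, rewrite the equation for $X_1$ as $X_1\leftarrow 2X_2+(\eta_1+\eta_4)$.

### 3.4 Comparison with earlier arguments

We know of no complete proof of Theorem 1 other than the original one. Write $C=((\mathrm{Id}-A)^{-1})_{1:p,1:p}$. The table shows what becomes of its steps.

| Step in RBM | Present proof |
|---|---|
| Inner-product invariance of $\beta^0$ | Kept, as Lemma 1(a) |
| Positivity of the intervention moments | Kept, as Lemma 1(b), from the same identity |
| Factorization of the Gram difference through $C$ | Not needed |
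| Nonsingularity of $C$, by contradiction with positive definiteness of the observed Gram matrices | Replaced by reading off the coefficient of $y$ |
| Existence of a null vector, and a sufficiently small perturbation along it | Replaced by an explicit row operation |
| A second quadratic-form argument, showing that the null vector annihilates the propagated interventions | Not needed |
| Verification that $(\mathrm{Id}-A)^{-1}\delta^e=(\mathrm{Id}-\tilde A)^{-1}\delta^e$ | Replaced by noting that the row operation combines two zero entries of $\delta^e$ |

The later results cover parts of the theorem. The rank criterion of Kania and Wit (2022) decides whether the moment equation for two environments has a unique solution. A singular moment equation does not by itself exclude identification by other means, so task (ii) remains.

The description of Kostin et al. (2025) is in terms of the propagated shifts $C\delta^e_{1:p}$. To turn it into a condition on intervention targets one needs the rank of $C$, which is task (i). Moreover, the propagated shifts need not satisfy Assumption 2, so a competing model within the class of Theorem 1 still has to be built.

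## 4. Discussion

Theorem 1 has a simple explanation. Second moments across environments detect which linear combinations of the equations are untouched by interventions. If the equation for $Y$ is the only untouched one, it is determined up to scale, and the coefficient of $y$ fixes the scale. If another equation is untouched, it can be mixed into the equation for $Y$ without changing the data.

Our results concern the population case. We have not revisited the asymptotic normality and finite-sample theorems of RBM, which take an invertibility condition as their input.

## 5. Appendix

### 5.1 Proof for Section 2

**Proof of Lemma 1.** By (2), any two linear forms can be written as $f=c^\top r$ and $g=d^\top r$, and $f\in U$ means $c_S=0$. Assumption 1 gives $\mathbb E[\eta^0(\delta^e)^\top]=0$, so by (1),

$$\mathbb E_e[fg]=\mathbb E[(c^\top\eta^0)(d^\top\eta^0)]+\mathbb E[(c^\top\delta^e)(d^\top\delta^e)]. \tag{4}$$

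Only the last term can depend on $e$.

(a) If $c_S=0$, then $c^\top\delta^e\equiv0$ and the last term vanishes. Take $g=x_1,\dots,x_p$.

(b) Take $g=f$. The last term is $\mathbb E[(c^\top\delta^e)^2]$. It is constant in $e$ and zero in the observational environment, hence zero for all $e$. Positive definiteness gives $c_{S^e}=0$ for all $e$, so $c_S=0$. ∎

### 5.2 Proofs for Section 3

#### 5.2.1 Proof of Theorem 1

**Part A: sufficiency and claim 2.** Since $y-x^\top\beta^0=r_{p+1}\in U$, Lemma 1(a) shows that $\beta^0$ is invariant. By (3), the minimizers of $L$ are therefore exactly the invariant vectors. Lemma 1(a) applies equally to any other SEM that satisfies Assumption 1 and generates the same distributions, so every compatible vector is invariant.

Now let $\beta$ be invariant and put $f=x^\top(\beta^0-\beta)$. Then

$$\mathbb E_e[f^2]=(\beta^0-\beta)^\top\big(m_e(\beta)-m_e(\beta^0)\big)$$

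does not depend on $e$. Lemma 1(b) gives

$$x^\top(\beta^0-\beta)\in U. \tag{5}$$

If $S=\{1,\dots,p\}$, this makes $f$ a multiple of $r_{p+1}$. The coefficient of $y$ is $0$ in $f$ and $1$ in $r_{p+1}$, so $f=0$ and $\beta=\beta^0$. Thus $\beta^0$ is the only compatible vector and the only minimizer.

**Part B: necessity.** Suppose that $k\le p$ and $k\notin S$. Let $a=A_{k,p+1}$, and choose $t\in\{1,-1\}$ with $ta\ge0$. Keep $r_1,\dots,r_p$ and replace $r_{p+1}$ by

$$\tilde r_{p+1}=(1+ta)\,r_{p+1}+t\,r_k .$$

Write this row operation as $\tilde r=Tr$. It is invertible because $1+ta\neq0$, and the coefficient of $y$ in $\tilde r_{p+1}$ is $(1+ta)-ta=1$. So $\tilde r$ satisfies (2).

Since $\delta^e_k\equiv\delta^e_{p+1}\equiv0$, we have $T\delta^e=\delta^e$. Applying $T$ to (1) gives

$$\tilde r(W^e)\overset d=T\eta^0+\delta^e ,$$

where $T\eta^0$ is centered and uncorrelated with each $\delta^e$. This is a SEM for the same vectors $W^e$ with the same interventions, and it satisfies Assumptions 1 and 2. As $t\ne0$ and the $r_j$ are linearly independent, $\tilde r_{p+1}\neq r_{p+1}$. Its causal coefficient therefore differs from $\beta^0$. ∎

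#### 5.2.2 Proof of Corollary 1

**Claim 1.** Part A up to and including (5) holds for any $S$. Adding $r_{p+1}\in U$ to the form in (5) shows that every invariant vector lies in $\mathcal B$, and Lemma 1(a) gives the converse. So $\mathcal B$ is the set of minimizers, and it contains all compatible vectors.

The forms $y-x^\top\beta$ with $\beta\in\mathcal B$ are the elements of $U$ whose $y$-coefficient is $1$. They include $r_{p+1}$, so they form an affine hyperplane of $U$. Hence $\dim\mathcal B=\dim U-1=p-|S|$.

Fix $\beta\in\mathcal B$ and write $y-x^\top\beta=c^\top r$ with $c_S=0$. The list $\tilde r=(x_1,\dots,x_p,\,y-x^\top\beta)^\top$ satisfies (2). It equals $Tr$ for a matrix $T$ with last row $c^\top$, so

$$\tilde r(W^e)\overset d=T\eta^0+T\delta^e,\qquad (T\delta^e)_{p+1}=c^\top\delta^e\equiv0 .$$

Here $T\eta^0$ is centered and uncorrelated with $T\delta^e$. This SEM satisfies Assumption 1, so $\beta$ is compatible.

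**Claim 2.** In each of the environments in question, $c^\top\delta^e\equiv0$. By (1), the residual $c^\top r(W^e)$ is distributed as $c^\top\eta^0$.

**Claim 3.** Keep $\tilde r_{p+1}=y-x^\top\beta$, but for $j\le p$ take

$$\tilde r_j=r_j+A_{j,p+1}\,r_{p+1}=x_j-\sum_{i\le p}\big(A_{j,i}+A_{j,p+1}A_{p+1,i}\big)x_i .$$

A nonzero coefficient in the sum requires $i\to j$ or $i\to p+1\to j$. In either case $i$ strictly precedes $j$ in a fixed topological order of the original graph. Keep this order on the covariates and put $Y$ last. The new system is then triangular with unit diagonal, so it is acyclic and satisfies (2).

Write $\tilde r=Tr$. From $\delta^e_{p+1}\equiv0$ and $c^\top\delta^e\equiv0$ we get $T\delta^e=\delta^e$. Hence $\tilde r(W^e)\overset d=T\eta^0+\delta^e$, and Assumption 1 holds as in Part B. ∎
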